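# A Least-Squares Operator for Free-Boundary Quasiconformal Maps: Convergence and Local Bijectivity for Smooth Data on Fine Regular Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares conformal and quasiconformal maps flatten a mesh without a prescribed boundary. The continuous problem has infinitely many solutions, so the discretization chooses the output, and the output may fold. We divide the energy of each face by its squared circumradius, add half the angle defect as a potential, and replace the pins by a boundary normalization. The result is one sparse Hermitian eigenproblem.

Consider any smooth metric on the closed disk, for instance the one defined by a smooth Beltrami coefficient with $|\mu|<1$. On shape-regular meshes with second-order accurate edge lengths, we prove convergence to a map that is independent of the meshes. The gradient error is $O(h)$ in $L^2$ and $O(h|\log h|^{1/2})$ in $L^\infty$, with no quasi-uniformity or Delaunay condition. The limit is an immersion up to the boundary, whatever the curvature. Hence, on all sufficiently fine such meshes, the computed map is locally bijective and its Beltrami coefficient is uniformly within $O(h)$ of the prescribed one. It is globally injective under an explicit condition that covers nonnegatively curved disks with convex boundary. The weight is the only facewise weight that passes the quadratic patch test, and the coefficient one half cannot be lowered.

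## 1 Introduction

Texture mapping, surface registration and cartography all need planar images of a surface whose outline is left to the algorithm. A standard method minimizes the least-squares quasiconformal (LSQC) energy

$$\sum_T |T|\,|u_{\bar z}-\mu_Tu_z|^2$$

over piecewise linear maps $u$ with two pinned vertices. Xu and Lui [1] use this solver as a coordinate system for free-boundary diffeomorphisms and optimize over $\mu$. Such a representation needs two properties: (i) **resolution independence**, so that fine meshes of the same data give nearly the same map, and (ii) **bijectivity**, at least locally. The Beltrami equation supplies neither. Any solution can be composed with any holomorphic function, and two pins remove only two of these infinitely many degrees of freedom.

**Related computational paradigms.** Earlier methods fall into two groups, according to how they treat this freedom.

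**(A) Prescribing boundary data.** Dym, Lipman and Slutsky [7] map a polygon onto a triangle by one linear solve and prove $H^1$ convergence. Their maps are bijective for Delaunay meshes and certain target triangles. Discrete conformal equivalence [8] prescribes boundary lengths or angles and solves a nonlinear problem; see [9] for convergence. Boundary first flattening [6] imposes similar data through Poisson problems. In this group a boundary condition singles out the continuous map before any mesh is chosen.

**(B) Free-boundary least squares.** Least-squares conformal maps were introduced in [2, 3] and extended to Beltrami coefficients in [5]. Mullen et al. [4] replaced the pins by an eigenproblem and used inverse-area weights to reduce sampling bias. Xu and Lui [1] prove uniqueness, exact reconstruction, invariance under splitting a face into three, and stability on a fixed mesh. Their discussion of the limit $h\to0$ is heuristic. Sawhney and Crane [6, Section 2] argue that the output of free-boundary methods must depend on the discretization. We know of no earlier scheme in this group that is proved, for all smooth data, to have a mesh-independent limit or to be locally bijective on fine meshes.

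***Methodology.*** The least-squares residual of an interpolated holomorphic map $f$ is an interpolation error, and this error selects the output. It can be computed exactly.

**Weighting insight.** *On any triangle, the $\bar z$-derivative of the linear interpolant of $f$ has modulus equal to half the circumradius times the modulus of the mean of $f''$.*

Dividing by the circumradius therefore turns the residual into a consistent second derivative. On a curved surface the weighted energy tends to $\int|\nabla\lambda|^2$, where $\lambda$ is the scale factor of the map. Minimizers of this energy can have branch points. Adding $\frac12\int K\lambda^2$ turns it into a boundary energy governed by a Lax operator of the Benjamin–Ono equation, whose ground state has no zeros.

***Contributions.*** Items 1–3 concern smooth metrics on the closed disk and the regular meshes of Definition 1.

1. **A mesh-independent limit.** The modified operator converges at first order in $H^1$, and up to a logarithm in $W^{1,\infty}$, however strongly the mesh is graded (Theorems 1 and 2). For nonflat metrics, the weight alone also gives the two-pin solver a mesh-independent limit (Corollary 1).
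2. **Local bijectivity with no smallness assumption.** On every sufficiently fine mesh, the map is an orientation-preserving local homeomorphism up to the boundary, with Beltrami error $O(h)$ on every face (Theorem 3).
3. **Global bijectivity.** On such meshes the map is injective under condition (7). In particular, this holds if $K\ge0$ and the boundary is convex.
4. **Necessity of the weight and the potential.** No other facewise weight passes the quadratic patch test (Proposition 3). Every curvature coefficient below $\frac12$ loses local bijectivity for some smooth metric (Proposition 4).

Several ingredients are known. The triangle formula (5) for holomorphic functions is due to Motzkin and Schoenberg; see Davis [11]. In the plane, the weighted form is, up to a constant, the Kähler form that David and Eynard [10, Proposition 2.2] found in two-dimensional gravity. The nonvanishing argument in Theorem 1 is a variant of the shift argument of Gérard and Kappeler [12, Section 2] and uses a case of Carleson's formula [13]. We claim no novelty for it as a fact about the Lax operator. Nodal averaging [15] and hole filling [16] are standard techniques.

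**Roadmap.** Section 2 defines the operator, and Section 3 gives its exact algebraic properties. Section 4 studies the limit map. Section 5 proves convergence, Section 6 proves bijectivity, and Section 7 concludes.

## 2 Mathematical Background

### 2.1 Quasiconformal Mappings

Let $g$ be a smooth Riemannian metric on the closed unit disk $\overline{\mathbb D}$. It is a positive multiple of $|dz+\mu\,d\bar z|^2$ for a unique smooth $\mu$ with $|\mu|<1$. Write $K$, $k_g$, $dA$, $ds$ and $\partial_n$ for its Gauss curvature, boundary geodesic curvature, area element, length element and outward normal derivative.

Let $\mathcal H$ be the space of $f$ in the Sobolev space $H^2(\mathbb D)$ with $f_{\bar z}=\mu f_z$. The scale factor $\lambda_f\ge0$ is defined by $|df|^2=\lambda_f^2\,g$. For real $t$ put

$$Q^t(f)=\int_{\mathbb D}\big(|\nabla_g\lambda_f|^2+tK\lambda_f^2\big)\,dA,\qquad B(f)=\int_{\partial\mathbb D}\lambda_f^2\,ds. \tag{1}$$

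A *ground state* minimizes $Q^t$ on $\{f\in\mathcal H:B(f)=1\}$, and $\Lambda$ denotes the minimum. The ground state is *simple* if it is unique up to rotations and translations of the image. We write $Q=Q^{1/2}$.

There is an orientation-preserving diffeomorphism $\Psi$ of $\overline{\mathbb D}$ that carries $g$ to a metric $e^{2\sigma}|dz|^2$ with $\sigma\in C^\infty(\overline{\mathbb D})$. This follows from uniformization and the boundary regularity of conformal maps [17]. In this *isothermal chart*, $\mathcal H$ consists of holomorphic functions, $\lambda_f=e^{-\sigma}|f'|$ and $K\,dA=-\Delta\sigma\,dx\,dy$. Thus

$$Q^t(f)=\int_{\mathbb D}e^{-2\sigma}\big(|f''-2\sigma_zf'|^2-t\,\Delta\sigma\,|f'|^2\big),\qquad B(f)=\int_0^{2\pi}e^{-\sigma}|f'|^2\,d\theta. \tag{2}$$

Integrals with no stated measure are Euclidean. Both expressions are Hermitian forms. We write $Q^t(\cdot,\cdot)$ for the polarization, linear in the first argument, and likewise for other forms.

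### 2.2 Discrete Setup and Notation

Let $\mathcal T$ triangulate a convex polygon $\Omega_h\ni0$, with all boundary vertices on the unit circle. A face $T$ has area $|T|$, centroid $z_T$ and diameter $h_T$, and $h=\max h_T$. An oriented edge $e$ from $v$ to $v'$ is identified with the number $v'-v$. Its midpoint is $m_e$, and $\delta_eu=u(v')-u(v)$.

Let $V_h$ be the space of continuous, complex-valued, piecewise linear functions, $V_h^0$ its subspace with zero boundary values, and $I_h$ the nodal interpolation.

The input of the solver is a Euclidean *model triangle* $\widehat T$ for each face, with corners corresponding to those of $T$. It has side lengths $\ell_{T,e}$, area $A_T$ and circumradius $R_T$. For a boundary edge we write $\ell_e$.

**Definition 1.** The mesh is *$\kappa$-regular for $g$* if every face $T$ has inradius at least $h_T/\kappa$ and, for each of its edges,

$$\Big|\frac{\ell_{T,e}}{|e|_{g(m_e)}}-1\Big|\le\kappa h_T^2 .$$

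By Taylor expansion at $m_e$, the length condition holds in the two standard situations.

* **Surfaces.** The metric is induced by a smooth embedding $X:\overline{\mathbb D}\to\mathbb R^3$, and $\ell_{T,e}=|X(v')-X(v)|$. The model triangles are the faces of an inscribed mesh. The solver does not need to know $X$.
* **Beltrami coefficients.** Here $g=|dz+\mu\,d\bar z|^2$ and $\ell_{T,e}=|e+\mu_e\bar e|$, where $\mu_e$ is the mean of $\mu$ at the two endpoints.

Place $\widehat T$, positively oriented, in a plane with coordinate $\zeta$. The vertex values of $u\in V_h$ define an affine function on $\widehat T$. The moduli of its derivatives $u_\zeta$ and $u_{\bar\zeta}$ do not depend on the placement. For a vertex $v$, let $\lambda_v^2(u)$ be the mean of $|u_\zeta|^2$ over the faces at $v$. If $v$ is interior, let $K_v$ be $2\pi$ minus the sum of the model angles at $v$.

**Definition 2.** Put

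$$Q_h^t(u)=4\sum_T\frac{A_T}{R_T^2}|u_{\bar\zeta}|^2+t\sum_{v\ \rm interior}K_v\,\lambda_v^2(u),\qquad B_h(u)=\sum_{e\subset\partial\Omega_h}\frac{|\delta_eu|^2}{\ell_e}. \tag{3}$$

A *circumradius-weighted LSQC map* (CLSQC map) is a minimizer of $Q_h=Q_h^{1/2}$ on $\{u\in V_h:B_h(u)=1\}$.

Both forms couple only vertices of a common face, so this is a sparse Hermitian eigenproblem.

Regard $\zeta$ as the affine map $T\to\widehat T$, and let $\mu_T=\zeta_{\bar z}/\zeta_z$. The chain rule gives

$$u_{\bar\zeta}=\frac{u_{\bar z}-\mu_Tu_z}{\overline{\zeta_z}\,(1-|\mu_T|^2)},\qquad u_\zeta=\frac{u_z-\overline{\mu_T}\,u_{\bar z}}{\zeta_z\,(1-|\mu_T|^2)}. \tag{4}$$

So the first sum in (3) is the LSQC energy with the face weights $4R_T^{-2}(1-|\mu_T|^2)^{-1}$.

## 3 Properties of the Circumradius-Weighted Energy

This section needs no regularity of the mesh. First, the exact reconstruction property of LSQC [1] is preserved.

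**Proposition 1.** *Let $F\in V_h$ be locally injective and orientation-preserving, with facewise Beltrami coefficient $\mu_T$. Let $\widehat T$ be the image of $T$ under $z+\mu_T\bar z$. Then the CLSQC maps are exactly the maps $aF+b$ with $B_h(aF)=1$.*

*Proof.* Each $\widehat T$ is similar to $F(T)$. Hence all $K_v$ vanish, $Q_h\ge0$ and $Q_h(F)=0$. If $Q_h(u)=0$, then $u=a_TF+b_T$ on each face. Continuity across edges forces $a_T$ and $b_T$ to be independent of $T$. ∎

Let $c_T$ be the $\bar z$-derivative of $I_h(z^2)$ on $T$, and let $r_T$ be the circumradius of $T$. Translating $T$ does not change $c_T$, so put the circumcentre at $0$. If $s_1,s_2,s_3$ are the elementary symmetric functions of the vertices $z_j$, then

$$z_j^2=s_1z_j-s_2+s_3\bar z_j/r_T^2 .$$

Hence $|c_T|=r_T$. Define the facewise constant function

$$Du=2u_{\bar z}/c_T .$$

**Proposition 2.**

(a) *For $u\in V_h$, with $\partial T$ oriented counterclockwise,*
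$$\int_TDu=\frac i2\sum_{e\subset\partial T}\frac{\bar e}{e}\,\delta_eu. \tag{5}$$

(b) *If $f\in H^2(\mathbb D)$ is holomorphic, then $DI_hf$ is the facewise mean of $f''$.*

(c) *The space of facewise constant functions is the $L^2$-orthogonal sum of $DV_h$ and $\{\psi_z:\psi\in V_h^0\}$.*

*Proof.* Along an edge, $d\bar z=(\bar e/e)\,dz$. For a polynomial $f$, Stokes' theorem therefore gives

$$\int_Tf''=\frac i2\oint_{\partial T}f'\,d\bar z=\frac i2\sum_e\frac{\bar e}e\,\delta_ef .$$

This proves (5) for the interpolants of $1,z,z^2$, which span the affine functions on $T$. Part (a) follows, and so does (b), by density of polynomials.

Let $\varphi$ be the hat function of an interior vertex $v$. On a face $T=(v,v+a,v+a')$, listed counterclockwise, (5) gives

$$\int_TD\varphi=\frac i2\Big(\frac{\bar a'}{a'}-\frac{\bar a}a\Big). \tag{6}$$

We have $Du\,\varphi_{\bar z}=u_{\bar z}D\varphi$ and $\delta_au/a=u_z+u_{\bar z}\bar a/a$. Hence

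$$\int Du\,\overline{\varphi_z}=\int Du\,\varphi_{\bar z}=\frac i2\sum_{T\ni v}\Big(\frac{\delta_{a'}u}{a'}-\frac{\delta_au}a\Big)=0,$$

since the sum telescopes. This proves orthogonality.

Suppose there are $N$ vertices, of which $N_0$ are interior. The kernel of $D$ is spanned by $1$ and $z$, and $\psi\mapsto\psi_z$ is injective on $V_h^0$. So the two dimensions add up to $N-2+N_0$. By Euler's formula this is the number of faces. ∎

A patch test asks whether the interpolant of an exact polynomial solution is in discrete equilibrium. For $z^2$ this determines the weight.

**Proposition 3.** *Let $\omega(T)>0$ be defined for all planar triangles and invariant under rotations and translations. The following are equivalent.*

1. *On every planar triangulation, $I_h(z^2)$ is stationary for $\sum_T\omega(T)|T||u_{\bar z}|^2$ under variations at interior vertices.*
2. *The weight $\omega(T)$ is a constant multiple of $r_T^{-2}$.*

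*Proof.* Put $m(T)=\omega(T)r_T^2$. The energy is $\frac14\sum m(T)\int_T|Du|^2$, and $DI_h(z^2)=2$. By (6), stationarity at $v$ means

$$\sum_{T\ni v}m(T)\big(\bar a'/a'-\bar a/a\big)=0 .$$

This holds if $m$ is constant.

Conversely, let $v$ have degree three. The three numbers $\bar a/a$ are distinct points of a circle, so they are affinely independent. Their coefficients in the sum are real and add up to zero, so they vanish. Thus $m$ agrees on the three faces.

Suppose two triangles share an edge and their angles at one of its endpoints add up to more than $\pi$. They can be completed to a star of degree three, so they have the same $m$. Now let $T$ and $T'$ be arbitrary. Choose $T''$ with one angle close enough to $\pi$, enclosed by sides as long as a side of $T$ and a side of $T'$. Gluing each in turn to $T''$ gives $m(T)=m(T'')=m(T')$. ∎

In particular, both the usual weight $1$ and the inverse-area weight fail this test.

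## 4 The Limit Map

Let $\sigma_0$ solve $-\Delta_g\sigma_0=K$ with zero boundary values. On $\partial\mathbb D$ put

$$\beta=-\partial_n\sigma_0,\qquad \tau=k_g+\tfrac12(\beta+\min\beta).$$

If $K\ge0$, the maximum principle gives $\beta\ge0$, and so $\tau\ge k_g$.

**Theorem 1.** *For every smooth metric $g$ on $\overline{\mathbb D}$, the form $Q$ has a simple ground state $f$. It is smooth on $\overline{\mathbb D}$, and $\lambda_f>0$ everywhere on $\overline{\mathbb D}$. If*

$$\int_{\partial\mathbb D}\max(-\tau,0)\,ds<\pi, \tag{7}$$

*then $f$ is injective on $\overline{\mathbb D}$. If $\tau\ge0$, its image is convex.*

*Proof.* We work in the isothermal chart.

*Step 1: reduction to the boundary.* The function $\sigma-\sigma_0$ is harmonic. Write it as $\operatorname{Re}H$, with $H$ holomorphic and smooth on $\overline{\mathbb D}$. For $f\in\mathcal H$ put $G=e^{-H}f'=\sum_{n\ge0} G_nz^n$. Then $\lambda_f=e^{-\sigma_0}|G|$, and $G$ ranges over all series with $\sum(n+1)|G_n|^2<\infty$.

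Direct differentiation gives $\Delta(\lambda_f^2)=4|\nabla\lambda_f|^2-2\Delta\sigma\,\lambda_f^2$. For smooth $f$ we get $Q(f)=\frac14\int_0^{2\pi}\partial_r(\lambda_f^2)\,d\theta$. Therefore

$$Q(f)=\pi\sum n|G_n|^2+\frac12\int_{\partial\mathbb D}\beta|G|^2ds,\qquad B(f)=\int_{\partial\mathbb D}|G|^2ds. \tag{8}$$

By density, (8) holds on $\mathcal H$. Since $H^{1/2}(\partial\mathbb D)$ embeds compactly in $L^2(\partial\mathbb D)$, a ground state exists. Formula (8) also gives $\Lambda\ge\frac12\min\beta$.

Put $q=(2\Lambda-\beta)e^\sigma$ on the circle. In terms of $G$, the nonnegative form $Q-\Lambda B$ is

$$S(G)=\pi\sum n|G_n|^2-\frac12\int_0^{2\pi}q|G|^2\,d\theta .$$

From now on $G$ corresponds to a ground state. Then $S(G,\cdot)=0$, that is,

$$nG_n=\widehat{qG}(n)\qquad(n\ge0). \tag{9}$$

So $G$ lies in the kernel of the Benjamin–Ono Lax operator with potential $q$. Since $q$ is smooth, (9) shows that $G\in H^s(\partial\mathbb D)$ implies $G\in H^{s+1}(\partial\mathbb D)$. Hence $G$ is smooth on $\overline{\mathbb D}$.

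*Step 2: no zeros.* Let $F$ be holomorphic and smooth on $\overline{\mathbb D}$, and let $|a|<1$. On the circle, $|z-a|=|1-\bar az|$. With $F_{-1}=0$, it follows that

$$\begin{aligned}S((z-a)F)-S((1-\bar az)F)&=\pi\sum n\big(|F_{n-1}-aF_n|^2-|F_n-\bar aF_{n-1}|^2\big)\\&=\pi(1-|a|^2)\sum|F_n|^2 .\end{aligned}$$

Suppose $G(z_0)=0$ with $|z_0|\le1$. Then $G=(z-z_0)F$, where $F(z)=\int_0^1G'(z_0+x(z-z_0))\,dx$ is smooth. Take $a=sz_0$ with $0<s<1$, so that $(z-a)F=G+(1-s)z_0F$. Using $S\ge0$ and $S(G,\cdot)=0$, we obtain

$$\pi(1-s^2)\sum|F_n|^2\le S((z-a)F)\le(1-s)^2S(F).$$

Divide by $1-s$ and let $s\uparrow1$. This gives $F=0$, a contradiction. So $\lambda_f>0$ on $\overline{\mathbb D}$. Two independent null vectors of $S$ would have a nonzero combination vanishing at $0$. Hence the ground state is simple.

*Step 3: turning of the boundary.* Let $\rho=|G|^2$, and let $\tilde\rho$ be the harmonic function with the same boundary values. By (9),

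$$\int_0^{2\pi}(zG'-qG)\,\overline{z^nG}\,d\theta=0\qquad(n\ge0).$$

On the circle, $zG'\overline G=\frac12(\partial_r-i\partial_\theta)\rho$. So the real function $\partial_r\rho+\partial_r\tilde\rho-2q\rho$ has vanishing Fourier coefficients for all $n\ge0$, and it is therefore zero.

Since $\rho$ is subharmonic, $\partial_r\rho\ge\partial_r\tilde\rho$ on the circle. Hence $\partial_r\rho\ge q\rho$, which says that $\partial_n\log|G|\ge\Lambda-\beta/2$. The tangent angle $\vartheta$ of the curve $f(\partial\mathbb D)$ then satisfies

$$\frac{d\vartheta}{ds}=k_g+\partial_n\log\lambda_f=k_g+\beta+\partial_n\log|G|\ge k_g+\frac\beta2+\Lambda\ge\tau. \tag{10}$$

*Step 4: injectivity.* We use Kaplan's criterion [14]. A holomorphic $f$ with $f'\ne0$ is injective in $\mathbb D$ if the integral of $\operatorname{Re}(1+zf''/f')\,d\theta$ over every arc of every circle $|z|=r<1$ exceeds $-\pi$.

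This integrand is harmonic and equals $d\vartheta/d\theta$ on the unit circle. By (7) and (10), its negative part has integral less than $\pi$ there. The negative part is subharmonic, so the same holds on smaller circles. Thus $f$ is injective in $\mathbb D$. The inequality is strict, so $f-\varepsilon z$ is also injective in $\mathbb D$ for all small complex $\varepsilon$.

Suppose $f(x)=f(y)$ for distinct $x,y\in\overline{\mathbb D}$. Then $\varepsilon_s=(f(sx)-f(sy))/(sx-sy)$ tends to $0$ as $s\uparrow1$. But $f-\varepsilon_sz$ takes the same value at $sx$ and $sy$, a contradiction. Finally, if $\tau\ge0$, then (10) shows that the image is convex. ∎

**Remark 1.** If $\beta$ is constant, as for rotationally symmetric metrics, (8) shows that $G$ is constant. Then $\lambda_f$ is constant on the boundary, so $f$ is Chebyshev's projection [18]. If $g$ is flat, $f$ is a multiple of the developing map, which may overlap itself. Some hypothesis such as (7) is therefore needed for global injectivity.

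## 5 Convergence of the Minimizer under Mesh Refinement

We allow any coefficient $t$, since Section 6 compares different values.

**Theorem 2.** *Let $g$ be a smooth metric on $\overline{\mathbb D}$. Suppose that $Q^t$ has a simple ground state $f$ that is smooth on $\overline{\mathbb D}$; for $t=\frac12$ this always holds. There are $h_0,C>0$, depending only on $g,\kappa,t$, with the following property.*

*On every $\kappa$-regular mesh with $h\le h_0$, the form $Q_h^t$ attains a minimum $\Lambda_h$ on $\{B_h=1\}$. The minimizer $u_h$ is unique up to rotation and translation. After a rotation,*

$$|\Lambda_h-\Lambda|+\|\nabla(u_h-f)\|_{L^2(\Omega_h)}+\|\partial_{\bar z}u_h-\mu\,\partial_zu_h\|_{L^\infty(\Omega_h)}\le Ch,$$

$$\|\nabla(u_h-f)\|_{L^\infty(\Omega_h)}\le Ch|\log h|^{1/2}.$$

The proof uses a reduction and six lemmas. Throughout, $h$ is small, and constants depend only on $g$, $\kappa$, $t$ and any fixed smooth functions involved.

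*Reduction to the isothermal chart.* On the convex set $\Omega_h$, the map $I_h\Psi$ is within $O(h)$ of $\Psi$ in Lipschitz norm, so it is uniformly bi-Lipschitz. It carries $\mathcal T$ to a shape-regular triangulation of another inscribed polygon. An edge $e$ goes to $d\Psi(m_e)e+O(|e|^3)$, with midpoint $\Psi(m_e)+O(|e|^2)$. So the new mesh, with the same model triangles, is $\kappa'$-regular for $e^{2\sigma}|dz|^2$, where $\kappa'$ depends only on $g$ and $\kappa$.

The forms (3) are unchanged. Gradient bounds for $u_h-I_hf$ transfer through $I_h\Psi$. So does the residual bound, because $I_h\Psi$ has Beltrami coefficient $\mu+O(h)$. We may therefore assume that $g=e^{2\sigma}|dz|^2$.

Let $\pi_h:\overline{\mathbb D}\to\Omega_h$ be the homeomorphism that rescales each radius linearly. It tends to the identity in Lipschitz norm. Hence the Poincaré, Sobolev, Morrey and trace inequalities hold on $\Omega_h$ with uniform constants. Also $(1-h^2)\overline{\mathbb D}\subset\Omega_h$.

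By shape regularity, vertex degrees are bounded and faces that touch have comparable diameters. Let $\mathsf h$ be the piecewise linear function equal at each vertex to the largest diameter of a face there. It is uniformly Lipschitz, and $h_T\le\mathsf h\le Ch_T$ on $T$.

We write $\|\cdot\|_s$ for the norm of $L^s(\Omega_h)$ and $\|\cdot\|_\partial$ for that of $L^2(\partial\Omega_h)$. The formula

$$\|u\|_h^2=\|Du\|_2^2+\|u_z\|_2^2$$

defines a norm on $V_h$ modulo constants. Let $p_u\in V_h$ take at each vertex the mean of $u_z$ over the faces there. Put $E_u=|u_{\bar z}|+|u_z-p_u|$, and let $d_T$ be the maximum of $|Du|$ over the faces touching $T$.

**Lemma 1** (control of the gradient). *On each face,*

$$E_u+h_T|\nabla p_u|\le Ch_Td_T. \tag{11}$$

*Consequently,*

$$h^{-1}\|E_u\|_2+h^{-1/2}\|E_u\|_\partial+\|E_u\|_\infty+\|p_u\|_{H^1}+\|\nabla u\|_4+\|\nabla u\|_\partial\le C\|u\|_h. \tag{12}$$

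*If $p_u$ has mean zero, then also*

$$\|\nabla u\|_2+\|\nabla u\|_\partial\le C\|Du\|_{4/3}. \tag{13}$$

*Proof.* We have $|u_{\bar z}|=\frac12r_T|Du|\le Ch_T|Du|$. The number $u_ze+u_{\bar z}\bar e$ is the same on both sides of an interior edge $e$. So the jumps of $u_z$ and $u_{\bar z}$ across $e$ have equal modulus. Summing jumps around the vertices of $T$ gives (11).

Next, $\sum h_T^2d_T^s\le C\|Du\|_s^s$ for $s=2$ and $s=4/3$. With (11), this bounds the first four terms of (12). The Sobolev and trace inequalities for $p_u$ then bound the last two.

For (13), observe that

$$\|E_u\|_2^2+\|E_u\|_\partial^2\le C\sum h_T^3d_T^2\le C\Big(\sum h_T^2d_T^{4/3}\Big)^{3/2}\le C\|Du\|_{4/3}^2 .$$

Also $\|\nabla p_u\|_{4/3}\le C\|Du\|_{4/3}$. Now use Poincaré's inequality and the fact that $W^{1,4/3}(\Omega_h)$ maps boundedly into both $L^2(\Omega_h)$ and $L^2(\partial\Omega_h)$. ∎

**Lemma 2** (expansion of the energy). *There are facewise constants $W=e^{-2\sigma}+O(h_T)$ and $b=2\sigma_z+O(h_T)$ such that*

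$$4A_TR_T^{-2}|u_{\bar\zeta}|^2=\int_TW|Du-bu_z|^2. \tag{14}$$

*Moreover, $|K_v|\le Ch_T^2$ for interior vertices $v\in T$, and*

$$Q_h^t(u)=\int_{\Omega_h}e^{-2\sigma}\big(|Du-2\sigma_zu_z|^2-t\,\Delta\sigma\,|u_z|^2\big)+O(h\|u\|_h^2). \tag{15}$$

*Proof.* Put $\sigma_T=\sigma(z_T)$, $a=\sigma_z(z_T)$ and $\Phi(z)=e^{\sigma_T}\big((z-z_T)+a(z-z_T)^2\big)$. For each edge of $T$,

$$\delta_e\Phi=\exp(\sigma_T)\,\big(1+2a(m_e-z_T)\big)\,e. \tag{16}$$

Its modulus is $\exp(\sigma(m_e))|e|\,(1+O(h_T^2))=\ell_{T,e}+O(h_T^3)$. By shape regularity, we can place $\widehat T$ with its vertices within $O(h_T^3)$ of the $\Phi$-images of the vertices of $T$. Then

$$\zeta_z=e^{\sigma_T}+O(h_T),\qquad \mu_T=ac_T+O(h_T^2),\qquad \frac{A_T}{R_T^2}=\frac{|T|}{|c_T|^2}\,(1+O(h_T)).$$

Now (4) gives (14), with $b=2\mu_T/c_T$. Together with the jump bound in Lemma 1, it also gives

$$\lambda_v^2(u)=e^{-2\sigma_T}|u_z|^2+O(h_T)\big(|u_z|^2+d_T^2\big)\qquad(v\in T), \tag{17}$$

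where $u_z$ is evaluated on $T$.

For the angle defects, define the antisymmetric edge quantity $\gamma_{vv'}=\operatorname{Im}\int_v^{v'}\sigma_z\,dz$. Let $T=(v,v',v'')$ be counterclockwise, with angle $\alpha$ at $v$ and model angle $\hat\alpha$. By (16),

$$\hat\alpha=\alpha+\operatorname{Im}\big(a(v''-v')\big)+O(h_T^2).$$

We can therefore write

$$\hat\alpha=\alpha+\gamma_{vv''}-\gamma_{vv'}-\varepsilon_{T,v},\qquad \varepsilon_{T,v}=O(h_T^2).$$

Sum this identity around an interior vertex, and separately over the corners of a face. We obtain the exact relations

$$K_v=\sum_{T\ni v}\varepsilon_{T,v},\qquad \sum_{v\in T}\varepsilon_{T,v}=-2\operatorname{Im}\oint_{\partial T}\sigma_z\,dz=-\int_T\Delta\sigma .$$

The first one bounds $K_v$. The second one and (17) give

$$\sum_T\sum_{v\in T}\varepsilon_{T,v}\lambda_v^2(u)=-\int_{\Omega_h}e^{-2\sigma}\Delta\sigma\,|u_z|^2+O(h\|u\|_h^2).$$

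On the left, the interior vertices contribute $\sum K_v\lambda_v^2(u)$. The boundary vertices contribute at most $Ch(\|\nabla u\|_\partial^2+\|Du\|_2^2)$ in modulus, by (17) applied to faces with a boundary edge. This is $O(h\|u\|_h^2)$ by (12), and (15) follows. ∎

**Lemma 3** (uniform coercivity). *There are $c,C_0,C>0$ such that*

$$c\|u\|_h^2\le Q_h^t(u)+C_0B_h(u),\qquad |Q_h^t(u)|+B_h(u)\le C\|u\|_h^2 .$$

*Proof.* The upper bound follows from (12) and (15). Formula (15) also gives $Q_h^t(u)\ge c\|Du\|_2^2-C\|u_z\|_2^2$. Subtract a constant so that $u$ vanishes at a boundary vertex. Stokes' theorem and the Cauchy–Schwarz inequality give

$$\|u_z\|_2^2-\|u_{\bar z}\|_2^2=\frac1{2i}\oint_{\partial\Omega_h}\bar u\,du\le\frac12\Big(\sum_{e\subset\partial\Omega_h}|\delta_eu|\Big)^2\le CB_h(u).$$

Since $\|u_{\bar z}\|_2\le Ch\|Du\|_2$, the lower bound follows for small $h$. ∎

**Lemma 4** (holomorphic approximation and consistency). *For each $u\in V_h$ there is $\phi\in\mathcal H$ with*

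$$\|\phi'\|_{H^1(\mathbb D)}\le C\|u\|_h,\qquad\|\nabla(u-\phi)\|_2\le Ch\|u\|_h. \tag{18}$$

*For fixed $\psi\in C^\infty(\overline{\mathbb D})$ and fixed $f\in\mathcal H\cap C^\infty(\overline{\mathbb D})$, it satisfies*

$$\Big|\int_{\Omega_h}\psi\,Du-\int_{\mathbb D}\psi\,\phi''\Big|\le Ch\|u\|_h, \tag{19}$$

$$|Q_h^t(u,I_hf)-Q^t(\phi,f)|+|B_h(u,I_hf)-B(\phi,f)|\le Ch\|u\|_h. \tag{20}$$

*Proof.* Assume $\|u\|_h=1$. Put $p=p_u$ and $\tilde p(z)=p((1-h^2)z)$ on $\mathbb D$. Then $\|\tilde p\|_{H^1(\mathbb D)}\le C$ and $\|\tilde p-p\|_2\le Ch^2$. In the sense of distributions,

$$p_{\bar z}=(p-u_z)_{\bar z}+(u_{\bar z})_z .$$

So (12) gives $\|\tilde p_{\bar z}\|_{H^{-1}(\mathbb D)}\le Ch$. Solve $\chi_{z\bar z}=\tilde p_{\bar z}$ with $\chi\in H^1_0(\mathbb D)$. Then $\|\chi\|_{H^1}\le Ch$ and $\|\chi\|_{H^2}\le C$. The function $\tilde p-\chi_z$ is holomorphic, and its primitive $\phi$ satisfies (18).

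Put $w=u-I_h\phi$. By (18) and the interpolation estimate for $H^2$ functions [15], $\|\nabla w\|_2\le Ch$. Suppose numbers $\xi_e$ on the boundary edges satisfy $|\xi_e-\xi_{e'}|\le C(|e|+|e'|)$ for consecutive edges. Let $w_0$ be the mean of $w$. Summation by parts, followed by the trace and Poincaré inequalities, gives

$$\Big|\sum_{e\subset\partial\Omega_h}\xi_e\,\delta_ew\Big|\le C\|w-w_0\|_\partial\le C\|\nabla w\|_2\le Ch. \tag{21}$$

To prove (19), use Proposition 2(b) and $|\mathbb D\setminus\Omega_h|\le Ch^2$. They reduce the claim to $\sum_T\psi(z_T)\int_TDw=O(h)$. Insert (5) in this sum. An interior edge occurs twice, with the same $\bar e/e$ and opposite $\delta_ew$. So the interior edges contribute at most $C\sum h_T^2|\nabla w|\le Ch$. A boundary edge joins points $v,v'$ of the unit circle, so $\bar e/e=-1/(vv')$. Hence (21) bounds the boundary contribution.

For (20), polarize (15) and use $DI_hf=f''+O(h)$ and $(I_hf)_z=f'+O(h)$. Comparing with (2), we find smooth functions $\psi_0,\psi_1$ such that

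$$Q_h^t(u,I_hf)=\int_{\Omega_h}(\psi_1Du+\psi_0u_z)+O(h),\qquad Q^t(\phi,f)=\int_{\mathbb D}(\psi_1\phi''+\psi_0\phi').$$

Their difference is $O(h)$ by (18) and (19).

Finally, $B(\phi,f)=\oint\xi\,d\phi$ with $\xi=\overline{df/ds}$. Likewise $B_h(u,I_hf)=\sum\xi_e\,\delta_eu$, where $\xi_e=\overline{\delta_ef}/\ell_e$ equals $\xi+O(|e|)$ on the arc cut off by $e$. By (21) we may replace $\delta_eu$ by $\delta_e\phi$, which is the integral of $d\phi$ over that arc. The remaining error is at most $Ch\|\phi'\|_{L^1(\partial\mathbb D)}\le Ch$. ∎

**Lemma 5** (compactness). *Consider a sequence of $\kappa$-regular meshes with $h\to0$, and let $\|u_h\|_h\le C$. Along a subsequence, the functions $\phi_h$ of Lemma 4 converge weakly in $\mathcal H$, modulo constants, to some $\phi$. Moreover,*

$$\|\nabla(u_h-\phi)\|_2\to0,\qquad B_h(u_h)\to B(\phi),\qquad \liminf Q_h^t(u_h)\ge Q^t(\phi).$$

*Proof.* The weak limit and the first assertion follow from (18) and Rellich's theorem. By (19), $Du_h$, extended by zero, converges weakly in $L^2(\mathbb D)$ to $\phi''$. Then (15) gives the last assertion.

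The functions $p_{u_h}\circ\pi_h$ are bounded in $H^1(\mathbb D)$ and tend to $\phi'$ in $L^2(\mathbb D)$. The trace is compact, so they also converge in $L^2(\partial\mathbb D)$. By (12), the edgewise constant function $\delta_eu_h/e$ differs from $p_{u_h}$ by $O(h^{1/2})$ in $L^2(\partial\Omega_h)$. Hence $B_h(u_h)\to B(\phi)$. ∎

The last lemma is what makes the uniform estimate independent of the smallest face.

**Lemma 6** (decay of the energy). *Suppose that $\|u\|_h+|\Lambda_h|\le C$ and $Q_h^t(u,w)=\Lambda_hB_h(u,w)$ for all $w\in V_h$. Let $U(x,r)$ be the open disk with centre $x$ and radius $r$. There is $\alpha\in(0,\frac12)$, independent of the mesh, such that*

$$\int_{U(x,r)\cap\Omega_h}|Du|^2\le Cr^{2\alpha}\qquad(x\in\Omega_h,\ r\ge\mathsf h(x)).$$

*Proof.* Given $w\in V_h$, subtract a multiple of $z$ so that $p_w$ has mean zero. This does not change $Dw$. Expand the equation for $u$ using (14) and $|K_v|\le Ch_T^2$. By (12) and (13),

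$$\Big|\int W\,Du\,\overline{Dw}\Big|\le C\big(\|u_z\|_4\|Dw\|_{4/3}+\|\nabla w\|_2+\|\nabla w\|_\partial\big)\le C\|Dw\|_{4/3}.$$

By the Hahn–Banach theorem there is a facewise constant $F$ with $\|F\|_4\le C$ such that $W\,Du-F$ is orthogonal to $DV_h$. Proposition 2(c) gives $\psi\in V_h^0$ with $W\,Du=F+\psi_z$. It also gives

$$\int W^{-1}(F+\psi_z)\,\overline{\chi_z}=0\qquad(\chi\in V_h^0). \tag{22}$$

On $V_h^0$ we have $\|\nabla\chi\|_2=2\|\chi_z\|_2$. In particular, $\|\nabla\psi\|_2\le C$. Extend $\psi$ and $F$ by zero.

Since $\mathsf h$ is Lipschitz, there is a constant $M\ge2$ such that, for $s\ge\mathsf h(x)$, every face meeting $U(x,s)$ lies in $U(x,Ms)$. Fix $r\ge\mathsf h(x)$. Choose a cutoff $0\le\eta\le1$ that equals $1$ on $U(x,Mr)$, vanishes outside $U(x,2Mr)$, and satisfies $|\nabla\eta|\le1/r$. Let $A=U(x,4M^2r)\setminus U(x,r)$.

If $U(x,2Mr)\subset\Omega_h$, let $\psi_0$ be the mean of $\psi$ over $A$. Otherwise let $\psi_0=0$. In the second case, convexity of $\Omega_h$ shows that $\psi$ vanishes on a fixed fraction of $A$. In both cases Poincaré's inequality gives

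$$\|\psi-\psi_0\|_{L^2(A)}\le Cr\|\nabla\psi\|_{L^2(A)} .$$

The function $\chi=I_h(\eta(\psi-\psi_0))$ belongs to $V_h^0$. On faces meeting $U(x,r)$ we have $\nabla\chi=\nabla\psi$. Every other face in the support of $\chi$ lies in $A$. On the union of those faces, $\nabla\chi$ has $L^2$ norm at most $C\|\nabla\psi\|_{L^2(A)}$. By (22),

$$\int W^{-1}|\chi_z|^2=\int W^{-1}(\chi_z-\psi_z-F)\,\overline{\chi_z}.$$

Hölder's inequality gives $\int_{U(x,4M^2r)}|F|^2\le Cr$. Writing $J(r)=\int_{U(x,r)}|\nabla\psi|^2$, we conclude that

$$J(r)\le\|\nabla\chi\|_2^2\le C\big(J(4M^2r)-J(r)\big)+Cr .$$

Thus $J(r)\le\theta J(4M^2r)+Cr$ with a fixed $\theta<1$. Iterating up to radius $1$ gives $J(r)\le Cr^{2\alpha}$ for some $\alpha\in(0,\frac12)$. The lemma follows from $W\,Du=F+\psi_z$. ∎

*Proof of Theorem 2.* Minimizers exist by Lemma 3. Put $f_h=I_hf$ and $S_h=Q_h^t-\Lambda B_h$. We have $\|f_h\|_h\le C$ and $B_h(f_h)=1+O(h)$. The ground state satisfies $Q^t(\phi,f)=\Lambda B(\phi,f)$ for all $\phi\in\mathcal H$. So (20) gives

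$$|S_h(u,f_h)|\le Ch\|u\|_h\qquad(u\in V_h). \tag{23}$$

Taking $u=f_h$ shows that $\Lambda_h\le\Lambda+Ch$.

*Step 1: a uniform gap.* We claim that, for small $h$,

$$S_h(w)\ge c\|w\|_h^2\quad\text{whenever }B_h(w,f_h)=0. \tag{24}$$

Otherwise there are $\kappa$-regular meshes with $h\to0$ and functions $w_h$ with $\|w_h\|_h=1$, $B_h(w_h,f_h)=0$ and $\limsup S_h(w_h)\le0$. By Lemma 5 and (20), a subsequential limit $\phi$ satisfies $Q^t(\phi)\le\Lambda B(\phi)$ and $B(\phi,f)=0$. Since the ground state is simple, $\phi$ is constant. Then $B_h(w_h)\to0$ and $\limsup Q_h^t(w_h)\le0$. This contradicts Lemma 3.

*Step 2: the energy estimate.* Let $u$ be any eigenvector with eigenvalue $\Lambda_h$. Write $u=af_h+w$ with $B_h(w,f_h)=0$. Test the eigenvalue equation with $w$, and use (23) and (24):

$$c\|w\|_h^2\le S_h(w)=(\Lambda_h-\Lambda)B_h(w)-a\,S_h(f_h,w)\le Ch\|w\|_h^2+Ch|a|\,\|w\|_h .$$

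Hence $\|w\|_h\le Ch|a|$. In particular, $a=0$ forces $u$ to be constant, so the eigenspace is one-dimensional modulo constants. This proves uniqueness.

For $u=u_h$, the normalization gives $|a|=1+O(h)$. After a rotation,

$$\|u_h-f_h\|_h\le Ch. \tag{25}$$

It follows that $\Lambda_h-\Lambda=S_h(u_h)=O(h)$. Combining (25) with (12) and $\|\nabla(f_h-f)\|_\infty\le Ch$, we also get $\|\nabla(u_h-f)\|_2+\|\partial_{\bar z}u_h\|_\infty\le Ch$.

*Step 3: the uniform estimate.* Now put $w=u_h-f_h$ and $p=p_w$. Since $|Df_h|\le C$, Lemma 6 and (11) give

$$\int_{U(x,r)\cap\Omega_h}|\nabla p|^2\le Cr^{2\alpha}\qquad(r\ge\mathsf h(x)).$$

As $\nabla p$ is facewise constant, this implies $|\nabla p|\le C\mathsf h^{\alpha-1}$. Because $\mathsf h$ is Lipschitz, the displayed bound then holds for all $r>0$. By Morrey's Dirichlet growth theorem, $p$ is $\alpha$-Hölder with a uniform constant.

By (12) and (25), $\|p\|_{H^1}\le Ch$. The Sobolev inequality gives $\|p\|_s\le C\sqrt s\,h$ for $s\ge2$. Comparing $p(x)$ with its mean over $U(x,r)\cap\Omega_h$, we obtain

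$$|p(x)|\le Cr^\alpha+Cr^{-2/s}\sqrt s\,h\qquad(0<r<1).$$

Choose $r=h^{1/\alpha}$ and $s=|\log h|$. Then $\|p\|_\infty\le Ch|\log h|^{1/2}$. Finally, $|\nabla w|\le C(|p|+E_w)$, and $\|E_w\|_\infty\le Ch$ by (12). ∎

The same lemmas apply to the two-pin formulation of [1, 2], which needs only one linear solve.

**Corollary 1.** *Let $g$ be smooth with $K\not\equiv0$. Let $x_1\ne x_2$ be vertices of every mesh in a $\kappa$-regular sequence with $h\to0$, and fix $y_1,y_2\in\mathbb C$. The minimizers of $Q_h^0$ subject to $u(x_j)=y_j$ converge uniformly on $\Omega_h$ to the unique minimizer of $\int|\nabla_g\lambda_f|^2dA$ over $f\in\mathcal H$ with $f(x_j)=y_j$.*

*Proof.* Work in the isothermal chart. If $Q^0(\phi)=0$, then $\lambda_\phi$ is constant. This constant is zero because $g$ is not flat. By (2) and Rellich's theorem, $Q^0$ is coercive modulo constants, so the pinned minimizer $f$ exists and is unique. As in Step 1 above, Lemmas 3 and 5 give $Q_h^0\ge c\|\cdot\|_h^2$ for small $h$.

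Approximate $f$ by polynomials with the same pinned values, and interpolate them. By (15), the discrete minima have upper limit at most $Q^0(f)$. The minimizers are therefore bounded in $\|\cdot\|_h$, and by (12) their gradients are bounded in $L^4$. So the convergence in Lemma 5 is uniform and preserves the pins. Every subsequential limit has energy at most $Q^0(f)$, and hence equals $f$. ∎

## 6 Bijectivity of the Discrete Maps

**Theorem 3.** *Let $g$ be a smooth metric on $\overline{\mathbb D}$ with Beltrami coefficient $\mu$. There are $h_0,r_0,C>0$, depending only on $g$ and $\kappa$, such that the following hold on every $\kappa$-regular mesh with $h\le h_0$.*

1. *The CLSQC map $u_h$ exists and is unique up to rotation and translation.*
2. *It preserves the orientation of every face, and its Beltrami coefficient satisfies $\|\mu_{u_h}-\mu\|_{L^\infty(\Omega_h)}\le Ch$.*
3. *It is injective on every subset of the closed polygon $\Omega_h$ of diameter at most $r_0$.*
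4. *If (7) holds, it is a homeomorphism of $\Omega_h$ onto its image. This is the case whenever $K\ge0$ and $k_g\ge0$.*

*Proof.* Theorems 1 and 2 give part 1. The ground state $f$ has positive Jacobian on the compact set $\overline{\mathbb D}$. Since the gradients converge uniformly, the Jacobian of $u_h$ and $|\partial_zu_h|$ have positive lower bounds for small $h$. The residual bound of Theorem 2 then gives part 2.

Because $f$ is a smooth immersion of $\overline{\mathbb D}$, there are $c,r_0>0$ such that $|f(x)-f(y)|\ge c|x-y|$ whenever $|x-y|\le r_0$. Under (7), $f$ is an embedding, and such an inequality holds for all $x,y$. For the same pairs of points, convexity of $\Omega_h$ gives

$$|u_h(x)-u_h(y)|\ge\big(c-Ch|\log h|^{1/2}\big)\,|x-y| .$$

This proves parts 3 and 4. ∎

The curvature term cannot be dropped or weakened.

**Proposition 4.** *For every $t<\frac12$ there is a smooth metric on $\overline{\mathbb D}$ with the following property. For each $\kappa$, on every sufficiently fine $\kappa$-regular mesh, the minimizer of $Q_h^t$ on $\{B_h=1\}$ fails to be locally injective.*

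*Proof.* Take $g=e^{2\sigma}|dz|^2$ with $\sigma(z)=\varsigma(z/\varepsilon)$, where $\varsigma\in C_c^\infty(\mathbb D)$ is radial and $0<\varepsilon<1$. Then $\sigma_0=\sigma$, $\beta=0$ and $G=f'$. By (2) and (8),

$$B(f)=2\pi\sum|G_n|^2,\qquad Q^t(f)=\sum\big(\pi n+(\tfrac12-t)N_n\big)|G_n|^2,\qquad N_n=\int e^{-2\sigma}\Delta\sigma\,|z|^{2n}.$$

Here $N_0=2\int|\nabla e^{-\varsigma}|^2$ does not depend on $\varepsilon$, while $|N_n|\le C_\varsigma\varepsilon^2$ for all $n\ge1$. Choose $\varsigma$ with $(\frac12-t)N_0>2\pi$, and then choose $\varepsilon$ small. The least coefficient occurs only at $n=1$. So the ground state is simple and equals $f=cz^2$ with $c\ne0$, and Theorem 2 applies.

Suppose $u_h$ is locally injective. For a small enough $\delta>0$, the function $u_h(e^{i\delta}z)-u_h(z)$ has no zeros in $0<|z|\le\frac12$. Its winding number on $|z|=r$ is then independent of $r\in(0,\frac12]$.

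For small $r$, the map $u_h$ is injective on $|z|\le r$. Moving $e^{i\delta}z$ radially to $0$ shows that the winding number equals that of $u_h(0)-u_h(z)$, which is $\pm1$. For $r=\frac12$ and small $h$, uniform convergence of the gradients shows that it equals that of $c(e^{2i\delta}-1)z^2$, which is $2$. This is a contradiction. ∎

## 7 Conclusions

For smooth data on a disk, a free-boundary least-squares solver can have a mesh-independent limit and be locally bijective on all sufficiently fine regular meshes. The circumradius weight gives the first property. The curvature term and the boundary normalization give the second. Sparsity and exact reconstruction are preserved.

These results concern the modified energy (3), not the unweighted LSQC operator. They require the edge-length accuracy of Definition 1, so they do not cover arbitrary facewise sampling of $\mu$. The threshold $h_0$ comes from a compactness argument and is not explicit, and no numerical experiments are reported. Rough coefficients, cone points and multiply connected domains are not treated.
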